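# THE QUARTER LAW: SHARP LIMITS OF INDEPENDENT SCORING FOR ANY NUMBER OF LABELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Choosing a pathway order from several assays is a decision among many labels, and a natural rule adds one score per assay for each label. The question is how often such a rule must fail when the answer is carried by the assays jointly. For two labels the obstruction is the exclusive-or cell. With many labels that cell can be absent, and summed scores can even add integers without error. This paper proves that the obstruction nevertheless persists. If two channels and the label are pairwise independent, every additive rule errs with probability at least $\pi(S)(1-\pi(S))$, where $\pi$ is the label law and $S$ is any set of labels. For $n$ equally likely labels the least possible error is exactly $\lfloor n^2/4\rfloor/n^2$. Channels and scores are arbitrary. The bound follows from a sharp product inequality, extends to every joint law at a total-variation cost independent of $n$, and yields a many-label form of PaD's half-gain theorem. For $k$ independent sources that inform the label only together, additive scoring improves on guessing by at most $24/\sqrt{k}$. This rate is optimal for every $n\ge2$.

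## 1 INTRODUCTION

A researcher ordering two genes chooses between two answers. With five genes there are 120. Each assay can assign a score to every candidate order, and the order with the largest total can be reported. The same rule underlies late fusion by summed logits and any linear classifier on separately encoded inputs.

PaD (Anonymous, 2027) established a limit on this rule for one binary mechanism. When a balanced sign is multiplied by a hidden background, and the second channel is exchange invariant, additive scoring obtains at most half of the gain available from joint access. The proof uses the monotonicity of a single threshold. It leaves open whether the loss belongs to that mechanism or to independent scoring in general.

Many labels give reason for doubt. The score $2yP+(2yD-y^2)$ is additive, and its maximizer is the integer $y$ nearest to $P+D$. Here one channel changes the meaning of every value of the other, yet nothing is lost. Merging labels into two groups gives no reduction to the binary case, because a maximum of additive scores need not be additive. Comparing labels in pairs is also too weak. The table of addition modulo an odd prime $n$ has no exclusive-or cell, and such comparisons force an error of only order $1/n$.

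This paper makes three connected contributions. The first is a sharp lower bound on additive risk for arbitrary independent channels and any number of labels. *When neither channel is informative alone and no label dominates, about a quarter of the decisions must be wrong.* The second carries this bound to arbitrary joint laws and to orderings read through a noisy background. The third determines the rate at which additive scoring falls to chance when the label depends on many sources jointly.

## 2 RELATED WORK

**From binary obstructions to many labels.** The exclusive-or bound is classical (Minsky & Papert, 1969), and PaD extends it to noisy context. Synergy is usually measured by information (Williams & Beer, 2010), and recent methods train representations to retain it (Kontras et al., 2026; Yarici & AlRegib, 2026; Dai et al., 2026). Hessel & Lee (2020) project fitted scores onto the additive class, and Zhao & Li (2026) give approximation floors for low-rank interaction heads. Such quantities do not determine classification risk, since a poor approximation to a score can have the correct maximizer.

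**From carries to arbitrary channels.** The number $\lfloor n^2/4\rfloor$ is the least number of carries in base-$n$ addition (Diaconis et al., 2014), a fact related to the theorem of Pollard (1974). The closest earlier result is algebraic. Kopparty et al. (2020) prove that $n\times n$ matrix multiplication has border subrank $\lceil 3n^2/4\rceil$, and give the rectangular formula, matching a construction of Strassen (1987). When a finite table repeats no label in any row or column, the cells that an additive rule classifies correctly form a diagonal degeneration of that tensor. Their theorem therefore already implies eq. (3) below for such tables, and the extremal rule used here is Strassen's construction. Once labels repeat, the degeneration need not be diagonal. Theorem 1 allows repeated and noisy labels, unequal weights and continuous channels, and its proof uses no algebraic geometry.

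**From parity to many sources.** A threshold of $k$ bits has advantage $O(k^{-1/2})$ on parity (Aspnes et al., 1994; Gotsman & Linial, 1994). The underlying sensitivity bound extends to arbitrary product laws (Blais et al., 2010) and, on the cube with a logarithmic factor, to intersections of halfspaces (Kane, 2014). Summing these bounds over labels leaves a factor that grows with $n$. Theorem 3 has no such factor. Its proof borrows Kane's decomposition by the first violated halfspace.

## 3 EVIDENCE AND DECISION RULES

The channels $P,D$ take values in standard Borel spaces. The label $Y$ takes values in $[n]=\{1,\dots,n\}$, with law $\pi$ and largest mass $\pi_{\max}$. An *additive rule* is

$$\hat y=\arg\max_{y\in[n]}\{a_y(P)+b_y(D)\},\tag{1}$$

where $a_y,b_y$ are arbitrary measurable real functions and ties go to the smaller label. Write $R^*_{\rm add}$ for the infimum of $\Pr(\hat y\ne Y)$ over these rules. The Bayes risks given $P$ and given $(P,D)$ are $R^*_P$ and $R^*_{PD}$.

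For a vector $u$ and a set $S$ of labels, put $u(S)=\sum_{y\in S}u_y$. Write $x_+=\max(x,0)$ and $x_-=\max(-x,0)$. Total variation distance is the largest difference in the probability of an event. Let $\delta(U,V)$ be this distance between the law of $(U,V)$ and the product of its marginals.

## 4 SHARP LIMITS FOR TWO CHANNELS

### 4.1 A PRODUCT BOUND ON ADDITIVE RISK

**Theorem 1 (Product bound).** *Assume (A): $P$ and $D$ are independent, and for every $y$, almost surely, $\Pr(Y=y\mid P)\le u_y$ and $\Pr(Y=y\mid D)\le v_y$. Then*

$$R^*_{\rm add}\ \ge\ \max_{S\subseteq[n]}\ \bigl(1-u(S)\bigr)_+\,\bigl(1-v(S^c)\bigr)_+ .\tag{2}$$

*If $u_y=1/\beta$ and $v_y=1/\alpha$ for integers $1\le\alpha,\beta\le n$, the right side equals*

$$\frac{\lfloor(\alpha+\beta-n)_+^2/4\rfloor}{\alpha\beta},\tag{3}$$

*and some law satisfying (A) attains it.*

The proof compares the given rule with an auxiliary one. Each label $y\in S$ receives a quota $u_y$ of the values of $D$. Scores from $P$ are then raised so that no raised label exceeds its quota, while a label outside $S$ can win only on a fixed set of values of $D$. Every correct decision falls into one of three events, and each event involves only two of $P,D,Y$. Assumption (A) controls all three. S1 gives the argument and S2 the extremal laws.

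**Corollary 1 (The quarter law).** *If $P,D,Y$ are pairwise independent, then*

$$R^*_{\rm add}\ \ge\ \sigma(\pi):=\max_S\ \pi(S)\bigl(1-\pi(S)\bigr)\ \ge\ \frac{1-\pi_{\max}^2}{4}.\tag{4}$$

*For every $\pi$, some pairwise independent law has $R^*_{PD}=0$ and $R^*_{\rm add}\le1/4$. For uniform $\pi$, the minimum of $R^*_{\rm add}$ over pairwise independent laws is exactly $\lfloor n^2/4\rfloor/n^2$.*

The least possible risk is therefore known exactly when the labels are uniform or can be split into two sets of equal mass. For any other label law it is known to within $\pi_{\max}^2/4$. No exchange symmetry or generating mechanism is assumed.

### 4.2 DEPENDENT AND INFORMATIVE CHANNELS

Measured channels satisfy independence only approximately. The same proof bounds the cost of each departure.

**Theorem 2 (A bound for every joint law).** *For any $(P,D,Y)$,*

$$R^*_{\rm add}\ \ge\ \sigma(\pi)-\tfrac12\bigl[\delta(P,Y)+\delta(D,Y)\bigr]-\delta(P,D).\tag{5}$$

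*The coefficient $\frac12$ cannot be reduced, and the last term cannot be omitted.*

Taking $Y=\hat y$ gives a statement about probability alone. Let $A,B$ be independent random vectors in $\mathbb R^n$, and let $I$, with law $\pi$, index the largest coordinate of $A+B$. Then, in every dimension,

$$\delta(A,I)+\delta(B,I)\ \ge\ 2\sigma(\pi).$$

An additive decision with no dominant outcome must depend substantially on one of its two inputs alone.

## 5 BACKGROUND CONTEXT AND MANY SOURCES

### 5.1 ORDERINGS READ THROUGH A NOISY BACKGROUND

Let the labels form a group $G$ of order $n\ge2$, such as the permutations of a gene set. Assume (B): $T$ is uniform on $G$ and independent of $(C,X,D)$, the background $C$ lies in $G$, the label is $Y=TC$, and $P=(T,X)$. For $G=\{\pm1\}$ this is PaD's assumption (A1).

Let $c^*(X,D)$ be a most probable background given $(X,D)$, and let $g(X,D)$ be the gap between the two largest posterior probabilities. Put

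$$q_c(X)=\mathbb E\bigl[g\,\mathbf 1\{c^*=c\}\mid X\bigr],$$

with decreasing rearrangement $q_{(1)}\ge\dots\ge q_{(n)}$. Call a rule *exchange consistent* if it has the form $\hat y=T\,\hat c(X,D)$.

**Corollary 2 (The gain lost on orderings).** *Under (B), the best exchange-consistent additive risk is $R^*_P$, and*

$$R^*_{\rm add}\ \ge\ R^*_{PD}+\frac1n\sum_{j=2}^n\Bigl\lfloor\frac j2\Bigr\rfloor\,\mathbb E\,q_{(j)}(X).\tag{6}$$

*For cyclic $G$ and every decreasing probability vector $(q_{(j)})$, some law satisfying (B) gives equality.*

At $n=2$, $\mathbb E\,q_{(2)}=R^*_P-R^*_{PD}$, so eq. (6) is precisely PaD's half-gain inequality. S3 proves the corollary by applying theorem 1 to nested sets of backgrounds.

### 5.2 LABELS CARRIED BY MANY SOURCES JOINTLY

For sources $Z_1,\dots,Z_k$, an additive rule maximizes $\sum_j a_{j,y}(Z_j)$. Let $\delta_i$ be the total variation distance between the law of $(Y,(Z_j)_{j\ne i})$ and the product of its $k$ marginals, and put $\bar\delta=\frac1k\sum_i\delta_i$. For independent sources, $\bar\delta=0$ says that removing any one source removes all information about the label.

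**Theorem 3 (Decay to chance).** *For all $n,k\ge2$ and every joint law,*

$$1-R^*_{\rm add}\ \le\ \pi_{\max}+\frac{24}{\sqrt k}+9\bar\delta.\tag{7}$$

*Conversely, there is an absolute constant $c>0$ with the following property. For all $n,k\ge2$, some independent sources determine a uniform label with $\bar\delta=0$ and $1-R^*_{\rm add}\ge 1/n+c/\sqrt k$.*

The difficulty is that the true label can have arbitrarily many competitors. The proof resamples one source, lists the competitors in random order, and follows only the first that outscores the true label. It appears in position $m$ with probability $1/(m(m+1))$, whatever $n$ is. This decay makes the competitors' contributions summable (S4).

## 6 ATTAINMENT: FROM TASK LIMITS TO EXPLICIT RULES

Modular addition supplies the extremal tasks. The rule adds its inputs as ordinary numbers and reports the nearest available label, so it can fail only when the sum wraps around.

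Table 1: Largest additive accuracy over each class of tasks, for independent sources and $n$ uniform labels.

| Task class | Largest accuracy | Witness |
|---|---|---|
| Two channels, each uninformative | $\lceil 3n^2/4\rceil/n^2$ | Addition modulo $n$ |
| Two channels, posteriors at most $1/\beta$ and $1/\alpha$ | At most one minus eq. (3) | Exact once the label law is unrestricted (S2) |
| $k$ sources, any $k-1$ uninformative | $1/n+\Theta(k^{-1/2})$ | Quantized addition modulo one; parity |

A mixture of tasks inherits the average of their lower bounds. It therefore suffices that (A) hold conditionally on a shared background. Finite test sets are another instance. Suppose a test set consists of fully crossed blocks, each showing $n$ answers equally often in every row and column. No additive rule exceeds accuracy $\lceil 3n^2/4\rceil/n^2$ on it, even if fitted to the test labels. A higher accuracy certifies a nonadditive decision rule with no confidence correction.

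## 7 DISCUSSION AND CONCLUSION

The loss identified by PaD is a general property of independent scoring. More labels and richer encoders cannot remove it. With two independent, individually uninformative channels and no dominant label, about a quarter of the decisions are wrong. With many sources that are all needed, the advantage over guessing vanishes.

The bounds are sharp over classes of tasks, and a particular task can be much harder. Theorem 3 determines the rate only. Its constant makes it informative for large $k$, and the optimal constant remains open. The dependence terms in eqs. (5) and (7) are population quantities that have not been estimated on measured panels.

## S1 PROOF OF THE TWO-CHANNEL BOUNDS

### S1.1 OFFSETS THAT MEET PRESCRIBED QUOTAS

The following fact is standard in semi-discrete transport and discrete choice (Aurenhammer et al., 1998; Berry, 1994). A proof is included for completeness.

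**Lemma S1.** *Let $N$ be a random vector with a density on $\mathbb R^S$. Let $u_y>0$ for $y\in S$, with $u(S)<1$. There is $w\in\mathbb R^S$ such that, for every $y\in S$,*

$$\Pr\bigl(w_y+N_y>0\ \text{ and }\ w_y+N_y>w_{y'}+N_{y'}\text{ for all }y'\ne y\bigr)=u_y .$$

*Proof.* Put $h(x)=\max(0,\max_y x_y)$ and

$$\Phi(w)=\mathbb E[h(w+N)-h(N)]-u\cdot w .$$

Since $h$ is convex and Lipschitz, $\Phi$ is finite and convex. Almost surely $h$ is differentiable at $w+N$. By dominated convergence, $\partial_y\Phi(w)$ is the displayed probability minus $u_y$.

For $w\ne0$, $\Phi(tw)/t\to h(w)-u\cdot w$ as $t\to\infty$. This limit is positive. Indeed, if $h(w)>0$ then $u\cdot w\le u(S)h(w)<h(w)$, and otherwise $w\le0$ and $u\cdot w<0$. A finite convex function that tends to infinity along every ray attains its minimum, and there all partial derivatives vanish. ∎

### S1.2 THE GENERAL INEQUALITY

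**Proposition S2.** *For any law of $(P,D,Y)$, any $u,v\in[0,\infty)^n$ and any $S$ with $u(S)\le1$,*

$$R^*_{\rm add}\ \ge\ \bigl(1-u(S)\bigr)\bigl(1-v(S^c)\bigr)-e_P-e_D-\delta(P,D),$$

*where*

$$e_P=\sum_{y\in S}\mathbb E\bigl(\Pr(Y=y\mid P)-u_y\bigr)_+,\qquad e_D=\sum_{z\notin S}\mathbb E\bigl(\Pr(Y=z\mid D)-v_z\bigr)_+ .$$

*Proof.* If $S$ or $S^c$ is empty, the right side is nonpositive. Otherwise, by continuity in $u$, assume that $u_y>0$ on $S$ and $s:=u(S)<1$. Fix an additive rule.

*Smoothing.* Append to $D$ an independent standard Gaussian vector $\xi\in\mathbb R^n$. This changes no term on the right side. Replace $b_y$ by $b_y-\varepsilon y+\varepsilon^2\xi_y$. At every outcome, the new decision equals the old one for all small $\varepsilon>0$. By dominated convergence it suffices to treat the case where $B=(b_y(D))_{y\in[n]}$ has a density.

*Quotas.* For each $z\notin S$, apply lemma S1 to $N_y=B_y-B_z$, obtaining constants $w_{zy}$ for $y\in S$. Define the events

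$$W_{zy}=\{w_{zy}+B_y>B_z\ \text{ and }\ w_{zy}+B_y>w_{zy'}+B_{y'}\text{ for all }y'\in S\setminus\{y\}\},$$

$$V_z=\{B_z\ge w_{zy}+B_y\text{ for all }y\in S\}.$$

They depend only on $D$. Since ties have probability zero, $\Pr(W_{zy})=u_y$ and $\Pr(V_z)=1-s$.

*The auxiliary rule.* Define functions of $P$ by

$$\tilde a_y=\max\Bigl\{a_y,\ \max_{z\notin S}(a_z+w_{zy})\Bigr\}\quad(y\in S),\qquad \tilde a_z=a_z\quad(z\notin S).$$

Let $J=J(P)=\{y\in S:\tilde a_y>a_y\}$ be the set of raised labels. Let $\tilde y$ be the decision of the scores $\tilde a+B$, with the same tie convention.

The next step uses the substitution property familiar from assignment markets (Kelso & Crawford, 1982): raising competing scores can only shrink a label's winning region. Fix a value of $P$ and a label $y\in J$. Choose $z\notin S$ with $\tilde a_y=a_z+w_{zy}$. If $y$ is the strict winner under $\tilde a+B$, then

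$$a_z+w_{zy}+B_y>a_z+B_z,$$

and for every other $y'\in S$,

$$a_z+w_{zy}+B_y>\tilde a_{y'}+B_{y'}\ge a_z+w_{zy'}+B_{y'} .$$

Hence $W_{zy}$ occurs. Under the product of the laws of $P$ and $D$, ties are null, so the event $\{\tilde y\in J\}$ has probability at most $\mathbb E\,u(J)$. Under the actual law,

$$\Pr(\tilde y\in J)\le\mathbb E\,u(J)+\delta(P,D).\tag{8}$$

*Covering the correct decisions.* Suppose $\tilde y\notin J$. Its score was unchanged and no other score decreased, so $\hat y=\tilde y$. If moreover $\tilde y=z\notin S$, then for all $y\in S$,

$$a_z+B_z\ge\tilde a_y+B_y\ge a_z+w_{zy}+B_y,$$

so $V_z$ occurs. Therefore

$$\{\hat y=Y\}\ \subseteq\ \{\tilde y\in J\}\ \cup\ \{Y\in S\setminus J\}\ \cup\ \bigcup_{z\notin S}\bigl(\{Y=z\}\cap V_z\bigr).$$

Conditioning on $P$ bounds the probability of the second event by $\mathbb E\,u(S\setminus J)+e_P$. Conditioning on $D$ bounds that of the third by $(1-s)v(S^c)+e_D$. Adding eq. (8) gives

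$$\Pr(\hat y=Y)\le s+(1-s)v(S^c)+e_P+e_D+\delta(P,D).\qquad∎$$

### S1.3 CONSEQUENCES

Under (A), all three correction terms vanish, which proves eq. (2). Taking $u=v=\pi$ proves the first inequality in eq. (4). Some partial sum of $\pi$ lies within $\pi_{\max}/2$ of $1/2$, which proves the second.

For eq. (5), take $u=v=\pi$ and a set $S$ attaining $\sigma(\pi)$. Average proposition S2 for $S$ and for $S^c$, and use

$$\sum_{y\in[n]}\mathbb E\bigl(\Pr(Y=y\mid P)-\pi_y\bigr)_+=\delta(P,Y),$$

together with the same identity for $D$. ∎

## S2 EXTREMAL LAWS

**Equality in theorem 1.** Put $e=\alpha+\beta-n$. For $|S|=r$, the product in eq. (2) is $(\beta-r)_+(\alpha-n+r)_+/(\alpha\beta)$. The two integers in parentheses sum to $e$, so maximizing over $r$ gives eq. (3).

Let $P,D$ be independent and uniform on $[\alpha],[\beta]$, and let $Y=P+D$ modulo $n$. Then (A) holds. Represent the labels by a window of $n$ consecutive integers $m$, with scores $2mP+(2mD-m^2)$. The rule is correct whenever $P+D$ lies in the window.

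The sum takes $n+e-1$ values. If $e\le1$, the window can contain all of them. Otherwise omit the lowest $i=\lfloor(e-1)/2\rfloor$ values and the highest $j=\lceil(e-1)/2\rceil$. These account for

$$\tfrac12 i(i+1)+\tfrac12 j(j+1)=\lfloor e^2/4\rfloor$$

pairs, so eq. (3) is attained. The case $\alpha=\beta=n$ is pairwise independent and gives the last claim of corollary 1.

**Arbitrary label laws.** Let $Z_1,\dots,Z_k$ be independent and uniform on $[-\frac12,\frac12)$, with sum $\Sigma$. Cut this interval into consecutive pieces of lengths $\pi_y$, with right endpoints $t_y$. Let $Y$ index the piece containing $\Sigma$ modulo one. Then $Y$ has law $\pi$ and is independent of any $k-1$ sources.

Consider the additive score $y\Sigma-\sum_{j<y}t_j$. Its increment from $y$ to $y+1$ is $\Sigma-t_y$. Almost surely it selects the piece containing $\Sigma$ when $|\Sigma|<\frac12$, and the nearer end piece otherwise. For $k=2$, $\Pr(|\Sigma|<\frac12)=\frac34$. This completes corollary 1.

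**The terms in theorem 2.** For independent $P,D$ uniform on $[-\frac12,\frac12)$, let $Y$ be the sign of $P+D$. Then $R^*_{\rm add}=0$ and $\sigma(\pi)=\delta(P,Y)=\delta(D,Y)=\frac14$. Thus the coefficient $\frac12$ is optimal.

Next take independent $Y$ uniform on $[n]$ and $P$ uniform on $[0,1)$, and put $D=P+\varepsilon Y$ modulo one. Each channel is independent of $Y$. Reporting the label nearest to $(D-P)/\varepsilon$ is additive and errs with probability at most $n\varepsilon$. Thus the term $\delta(P,D)$ is needed.

**The rate in theorem 3.** For $n\ge3$, use the $k$-source construction with uniform $\pi$, and put $c_k=\Pr(|\Sigma|\le\frac12)$. The density of $\Sigma$ is symmetric and unimodal, so $\Pr(|\Sigma|\le t/2)\le tc_k$ for $t\ge1$. Chebyshev's inequality gives $\Pr(|\Sigma|\le\sqrt k/2)\ge\frac23$. Hence $c_k\ge 2/(3\sqrt k)$.

The rule is also correct when $\Sigma\in[j+\frac12-\frac1n,\ j+\frac12)$ for an integer $j\ge1$. By unimodality, this interval carries at least $1/n$ of the mass of the unit interval with the same left endpoint. The negative tail is symmetric. The accuracy is therefore at least

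$$c_k+\frac1n\Pr\Bigl(|\Sigma|\ge\frac32-\frac1n\Bigr)\ \ge\ \frac1n+\Bigl(1-\frac1n\Bigr)\Bigl(1-\frac2n\Bigr)c_k\ \ge\ \frac1n+\frac{4}{27\sqrt k}.$$

For $n=2$, let $Y$ be the parity of $k$ fair bits and put $j=\lfloor(k-1)/2\rfloor$. Predict the parity of $j$ when at most $j$ bits equal one, and the other parity otherwise. The identity $\sum_{i\le j}(-1)^{j-i}\binom ki=\binom{k-1}{j}$ gives accuracy $\frac12+2^{-k}\binom{k-1}{j}$. By Stirling's formula this is at least $\frac12+c/\sqrt k$. ∎

## S3 PROOF OF COROLLARY 2

**The inequality.** The Bayes decision is $Tc^*$, and any other decision increases the conditional risk by at least $g$. Fix an additive rule and condition on $X=x$.

For each $c$ with $q_c>0$, let $\nu_c$ be the conditional law of $D$ reweighted by $g\mathbf 1\{c^*=c\}/q_c$. Let $e_c$ be the probability of $\hat y\ne Tc$ when $D\sim\nu_c$ and $T$ is independent and uniform. The conditional excess risk is at least $\sum_c q_ce_c$. Index the $e_c$ in the same order as the $q_{(j)}$.

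Suppose $q_{(l)}>0$. Draw $C'$ uniformly from the first $l$ backgrounds, draw $D\sim\nu_{C'}$, and draw $T$ independently. The triple $(T,D,TC')$ satisfies (A) with $u_y=1/l$ and $v_y=1/n$. Equation (3), with $\alpha=n$ and $\beta=l$, gives

$$\sum_{j\le l}e_{(j)}\ \ge\ \frac{\lfloor l^2/4\rfloor}{n}=\frac1n\sum_{j\le l}\Bigl\lfloor\frac j2\Bigr\rfloor .$$

Multiply by $q_{(l)}-q_{(l+1)}\ge0$, where $q_{(n+1)}=0$. Summing over $l$ and averaging over $X$ proves eq. (6).

**Equality.** Take $G=\mathbb Z/n\mathbb Z$, constant $X$, and $D=C$. Give probability $q_{(j)}$ to the $j$th integer in $0,1,-1,2,-2,\dots$, whose absolute value is $\lfloor j/2\rfloor$. Represent $T$ and the labels in $[n]$, and report the label nearest to the integer $T+C$. Given $C=c$, this rule errs for at most $|c|$ values of $T$. Since $R^*_{PD}=0$, equality follows.

**Exchange consistency.** Fix $x$, and suppose that $c=\hat c(x,d)$ differs from $c'=\hat c(x,d')$. For every $t$,

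$$a_{tc}(t,x)+b_{tc}(d)\ \ge\ a_{tc'}(t,x)+b_{tc'}(d).$$

The inequality is strict when $tc'$ is first in the tie order. Summing over $t$ cancels the $b$ terms and gives $\sum_t a_{tc}(t,x)>\sum_t a_{tc'}(t,x)$. Using $d'$ gives the opposite inequality, a contradiction. The decision therefore ignores $D$ and has risk at least $R^*_P$. A $P$-only Bayes rule of the form $T\hat c(X)$ attains this risk. ∎

## S4 PROOF OF THE UPPER BOUND IN THEOREM 3

### S4.1 REDUCTION TO EQUALLY LIKELY LABELS

Let $\mu_j$ be the law of $Z_j$, and write $Z_{-i}=(Z_j)_{j\ne i}$. Then

$$\delta_i=\sum_y\pi_y\,d_{\rm TV}\Bigl(\mathrm{Law}(Z_{-i}\mid Y=y),\ \bigotimes_{j\ne i}\mu_j\Bigr).$$

Hold the rule, the conditional laws given $Y$, and the reference laws $\mu_j$ fixed. Both the accuracy and this expression are linear in $\pi$.

Sort the masses in decreasing order. Then $\pi$ is a mixture of the uniform laws on its $r$ most likely labels, with weights $r(\pi_{(r)}-\pi_{(r+1)})$. The mean of $1/r$ under these weights is $\pi_{\max}$. It therefore suffices to take $Y$ uniform on $r\ge2$ labels, with $\delta_i$ given by the display, and to bound the accuracy by $1/r+24/\sqrt k+9\bar\delta$. The case $r=1$ is trivial.

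### S4.2 THE FIRST COMPETITOR

Say that $y$ *beats* $y'$ at an input if its total score is larger, or if the scores are equal and $y<y'$. Given $(Y,Z)$, list the other $r-1$ labels in uniformly random order $L_1,\dots,L_{r-1}$. For an input $z$, let $M(z)$ be the least $m$ such that $L_m$ beats $Y$ at $z$, with $M(z)=\infty$ if there is none. A correct decision implies the event $\mathcal E=\{M(Z)=\infty\}$.

Draw $Z'\sim\bigotimes_j\mu_j$ independently. Let $Z^i$ be $Z$ with coordinate $i$ replaced by $Z'_i$, and let $Z^{ij}$ have both $i$ and $j$ replaced. Put $M_i=M(Z^i)$ and $M_{ij}=M(Z^{ij})$.

Replacing coordinate $j$ changes the score of $L_m$ minus the score of $Y$ by an amount that, by additivity, does not depend on the other coordinates. Let $\epsilon_{m,j}\in\{\pm1\}$ be its sign. If the change is zero, use an independent fair sign $\theta_j$. Set $\epsilon_{\infty,j}=0$. The replacement can make $L_m$ start beating $Y$ only if $\epsilon_{m,j}=+1$, and stop only if $\epsilon_{m,j}=-1$.

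Define

$$H_i=\sum_{j\ne i}\epsilon_{M_i,j},\qquad F_i=(H_i)_-+\sum_{j\ne i}\epsilon_{M_{ij},j}.$$

Neither $M_i$ nor $F_i$ involves $Z_i$.

If $M_{ij}<M_i$ then $\epsilon_{M_{ij},j}=+1$, and if $M_{ij}>M_i$ then $\epsilon_{M_i,j}=-1$. In every case $\epsilon_{M_{ij},j}\ge\epsilon_{M_i,j}$. Hence $F_i\ge(H_i)_-+H_i$, and

$$0\le F_i\le2(k-1).\tag{9}$$

### S4.3 A POINTWISE INEQUALITY

**Lemma S3.** *At every outcome,*

$$\mathbf 1_{\mathcal E}\ \le\ \frac1k\sum_i\mathbf 1\{M_i=\infty\}+\frac1{\lfloor k^2/4\rfloor}\sum_iF_i .$$

*Proof.* By eq. (9), assume that $\mathcal E$ occurs. For $i\ne j$ put $m=M_{ij}$ and $\Gamma_{ij}=\epsilon_{m,i}+\epsilon_{m,j}$. If $m<\infty$, then $L_m$ beats $Y$ at $Z^{ij}$ but not at $Z$, so one of the two signs is positive. Thus $\Gamma_{ij}\ge0$ always.

Moreover, $\Gamma_{ij}=2$ whenever

$$M_i<\infty,\qquad M_i\le M_j,\qquad \epsilon_{M_i,j}=+1.\tag{10}$$

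Under eq. (10), $L_{M_i}$ still beats $Y$ at $Z^{ij}$, so $m\le M_i$. If $m=M_i$, then $\epsilon_{m,j}=+1$ by assumption, and $\epsilon_{m,i}=+1$ because $L_m$ beats $Y$ at $Z^i$ but not at $Z$. If $m<M_i$, then $L_m$ beats $Y$ at $Z^{ij}$ but at neither $Z^i$ nor $Z^j$. Again both signs are positive.

Order the sources so that $M_{i_1}\le\dots\le M_{i_k}$. Let $K$ be the number of finite $M_i$, and put $K'=\min(K,\lfloor k/2\rfloor)$. For $t\le K'$, exactly $(k-1+H_{i_t})/2$ indices $j\ne i_t$ have $\epsilon_{M_{i_t},j}=+1$. At most $t-1$ of them precede $i_t$, and each of the others satisfies eq. (10) with $i=i_t$. Counting each unordered pair at its earlier member gives

$$\sum_i\sum_{j\ne i}\epsilon_{M_{ij},j}=\sum_{i<j}\Gamma_{ij}\ \ge\ \sum_{t\le K'}\bigl(k-1+H_{i_t}-2(t-1)\bigr)\ \ge\ K'(k-K')-\sum_i(H_i)_- .$$

Therefore $\sum_iF_i\ge K'(k-K')\ge(K/k)\lfloor k^2/4\rfloor$. The first term on the right of the lemma equals $1-K/k$, which proves the claim. ∎

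### S4.4 EXPECTATIONS

Fix $i$. First suppose that $Y$ and the variables $Z_j\sim\mu_j$, $j\ne i$, are mutually independent.

Then $(Y,L_1,\dots,L_{r-1})$ is a uniform permutation independent of $Z^i$. The event $M_i=m$ says that $L_m$ ranks first and $Y$ second among $Y,L_1,\dots,L_m$. Hence

$$\Pr(M_i=m)=\frac1{m(m+1)}\quad(1\le m<r),\qquad\Pr(M_i=\infty)=\frac1r .$$

For fixed $m$, given $Y$ and the list, the signs $\epsilon_{m,j}$ with $j\ne i$ are independent and fair. Their sum $Q_m$ is symmetric with fourth moment at most $3(k-1)^2$. Thus $\mathbb E(Q_m)_-^4\le\frac32(k-1)^2$, and Hölder's inequality gives

$$\mathbb E(H_i)_-=\sum_{m<r}\mathbb E\bigl[(Q_m)_-\mathbf 1\{M_i=m\}\bigr]\le\Bigl(\frac32\Bigr)^{1/4}\sqrt{k-1}\ \sum_{m\ge1}m^{-3/2}\le3\sqrt{k-1}.$$

For $j\ne i$, exchange $Z_j$ with $Z'_j$ and reverse $\theta_j$. This preserves the law, exchanges $M_i$ with $M_{ij}$, and reverses every $\epsilon_{m,j}$. So $\mathbb E\,\epsilon_{M_{ij},j}=-\mathbb E\,\epsilon_{M_i,j}$, and

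$$\mathbb EF_i=\mathbb E(H_i)_--\mathbb EH_i\le2\,\mathbb E(H_i)_-\le6\sqrt{k-1}.$$

The actual law of $(Y,Z_{-i})$ is within $\delta_i$ of this product law. The variables $M_i$ and $F_i$ are generated from $(Y,Z_{-i})$ by the same randomization under both laws. By eq. (9), under the actual law,

$$\Pr(M_i=\infty)\le\frac1r+\delta_i,\qquad\mathbb EF_i\le6\sqrt{k-1}+2(k-1)\delta_i .$$

Take expectations in lemma S3 and use $\lfloor k^2/4\rfloor\ge(k^2-1)/4$:

$$\Pr(\hat y=Y)\le\frac1r+\bar\delta+\frac{24k\sqrt{k-1}}{k^2-1}+\frac{8k}{k+1}\bar\delta\le\frac1r+\frac{24}{\sqrt k}+9\bar\delta .$$

The last step uses $k^3\le(k-1)(k+1)^2$ for $k\ge2$. With S4.1, this proves eq. (7). ∎
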